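\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\bbA}{\mathbb A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\rmc}{\mathrm{C}}
\newcommand{\rmnc}{\mathrm{NC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Partial Altruism or Partial Cooperation?\\ Sharp Comparisons for Mixed Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
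\maketitle

\begin{abstract}
Dayan{\i}kl{\i} and Lauri\`ere observed numerically that a common pool resource fares better when every agent has altruism $1-\lambda$ than when a proportion $1-p=1-\lambda$ of the agents cooperate and the rest are selfish. We establish sharp forms of this comparison in three settings. First, for any affine monotone interaction of rank at least two, we characterize the pairs $(\lambda,p)$ for which partial altruism gives no larger social cost for all individual dynamics and private costs. The criterion depends on the interaction through a single number, and it always fails when $\lambda=p$. Second, for linear dynamics, strongly convex quadratic private costs and a differentiable monotone interaction with convex total cost, partial altruism is at least as good as any population with a selfish proportion $p$, whatever the others do, provided $\lambda\le\sqrt p$. This bound is optimal. Third, for the original nonconvex fisheries model, under parameter conditions met by the original experiments, we prove a turnpike estimate for all equilibria with bounded regret on long horizons and show that such equilibria exist. This gives the exact altruism level that preserves the same long-run stock as a given cooperative group. It is less than $(1-p)^2$.
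\end{abstract}

\section{Introduction}

\subsection{Background}

In a mean field game (MFG) \citep{LL,HMC}, no single agent can affect a shared resource, so none has a reason to spare it. The outcome is the tragedy of the commons of \citet{Hardin}. Many communities nevertheless restrain themselves \citep{Ostrom}, and \citet{DL25} proposed two ways of adding restraint to an MFG. In the \emph{mixed individual} (MI) model, each agent acts as if a proportion $1-\lambda$ of the population copied her choice. In the \emph{mixed population} (MP) model, a proportion $1-p$ of the agents minimize their joint cost, and the others are selfish.

The main lesson they draw, from simulations of a fishery, is that the MI model outperforms the MP model when $\lambda=p$, because the selfish agents in the MP model take a free ride. If this is a general principle, then a weak norm shared by everybody is worth more than an agreement among some. Their theorems on the fishery give existence and uniqueness for short horizons and do not compare the two models.

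We ask how much individual altruism is needed to match a cooperative group of a given size. The answer confirms the numerical observation in the long run for the fishery, with a wide margin. It also shows that the observation is not a general principle, even for affine interactions with unique equilibria, and it identifies the statement that replaces it.

\subsection{Literature review}

Linear-quadratic MI and MP models are solved in \citet{DL24}, and \citet{CDS} study the recovery of the altruism level from data. \citet{CDDL} introduce the related $\lambda$-interpolated and $p$-partial games and exhibit free riding in the latter. \citet{Fujii} treats games between a cooperative and a competitive population. To our knowledge, no earlier result ranks the MI and MP equilibria of a given dynamic model. The long-time behavior of other mean field harvesting models, either purely competitive or purely cooperative, is studied by \citet{KMR}, \citet{LMN} and \citet{AM}. In resource economics, \citet{GKL} analyze populations mixing Kantian and Nash players.

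The closest comparison results concern static congestion games. Collusion can raise the social cost \citep{HTW,CCS}, and so can an altruistic subpopulation \citep{Brown}. Coalitions help on parallel arcs \citep{Wan} or when they are symmetric \citep{CCS}. \citet{Roughgarden} and \citet{CK} bound the inefficiency of partly controlled and of altruistic populations. Such bounds compare each population with the optimum on its own worst instance. Our results compare the two populations with each other on the same instance.

Three ideas that we use come from elsewhere. The constant $\Lambda$ below is, for matrices, the asymmetry constant of \citet{Perakis}. Combining optimality inequalities with multipliers, and then building a tight instance by duality, is the method of performance estimation \citep{DT}. Eliminating the effort through the stock equation, so that some terms become exact derivatives, is classical in harvesting theory \citep{SS}.

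\subsection{Contributions and paper outline}

We make three contributions. In all of them the agents are identical and interact through their costs.

First, for an affine monotone interaction of rank at least two, Theorem~\ref{thm:exact} gives a necessary and sufficient condition for the MI model to do at least as well as the MP model for all individual dynamics and private costs. The horizon is arbitrary and common noise is allowed. Equal levels $\lambda=p$ never suffice. For symmetric interactions, altruism $\frac{1+\sqrt2}{2}(1-p)$ suffices, and this constant is optimal. For a linear stock that acts on costs only with a delay, no partial level of altruism suffices.

Second, for linear dynamics, smooth strongly convex private costs and a monotone interaction with convex total cost, Theorem~\ref{thm:sqrt} gives a sharp comparison with every population that contains a selfish proportion $p$. For quadratic costs the condition is $\lambda\le\sqrt p$.

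Third, Theorem~\ref{thm:fish} settles the long-run comparison in the fisheries model of \citet{DL25}, assuming a profitable fishery, positive initial effort and moderate price impact. It covers all exact equilibria and all equilibria with bounded regret. We prove that the latter exist on long horizons; we do not prove this for exact equilibria.

Section~\ref{sec:models} presents the models and the two general results. Section~\ref{sec:cpr} applies them to linear stocks. Section~\ref{sec:fish} treats the fishery, and Section~\ref{sec:num} gives numerical examples. The proofs are in the appendices.

\section{Mixed mean field models}\label{sec:models}

Throughout, $\lambda,p\in(0,1)$, and we write
\[
a=1-\lambda,\qquad \theta=1-p,\qquad \eps=p-\lambda=a-\theta .
\]
Thus $a$ is the altruism level and $\theta$ is the size of the cooperative group.

\subsection{Probabilistic background}

Let $H$ be a real Hilbert space. A \emph{technology} is a set $\bbA$ of controls, together with a private cost $\Gamma(\alpha)\in\RR$ and a \emph{footprint} $y^\alpha\in H$ for each $\alpha\in\bbA$. We require that controls can be mixed: for $\alpha,\beta\in\bbA$ and $s\in[0,1]$, some control has footprint $(1-s)y^\alpha+sy^\beta$ and private cost at most $(1-s)\Gamma(\alpha)+s\Gamma(\beta)$. An \emph{interaction} is a map $F:H\to H$. When the mean footprint of the population is $m$, an agent pays
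\[
J(\alpha;m)=\Gamma(\alpha)+\ip{F(m)}{y^\alpha}.
\]

The main example is a controlled diffusion with individual noise $W$ and common noise $W^0$:
\[
dX_t=b(t,X_t,\alpha_t)dt+\sigma dW_t+\sigma_0dW^0_t,\qquad
\Gamma(\alpha)=\EE\Big[\int_0^T\ell(t,X_t,\alpha_t)dt+\ell_T(X_T)\Big].
\]
Here $H$ is the space of square-integrable processes adapted to the filtration $(\mathcal F^0_t)$ of $W^0$, and $y^\alpha_t=\EE[\psi(t,X_t,\alpha_t)\mid\mathcal F^0_t]$ is the mean use of the resource. Mixing holds if the agent can randomize at time $0$, so $b$, $\ell$ and $\psi$ need not be linear or convex.

\subsection{Mixed individual and mixed population models}

The following definitions are those used for the fishery in \citet[Section 4]{DL25}, stated for a general technology.

\begin{definition}[MI-MFNE]
A control $\alpha$ with footprint $x$ is a {\bf mixed individual mean field Nash equilibrium} if it minimizes $\beta\mapsto J(\beta;\lambda x+ay^\beta)$. Its social cost is $S^\MI=J(\alpha;x)$.
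\end{definition}

\begin{definition}[MP-MFE]\label{def:mp}
Let $\alpha^\rmc,\alpha^\rmnc$ have footprints $u,v$, and let $m=\theta u+pv$. The pair is a {\bf mixed population mean field equilibrium} if
\begin{itemize}
\item[i.] $\alpha^\rmnc$ minimizes $\beta\mapsto J(\beta;m)$;
\item[ii.] $\alpha^\rmc$ minimizes $\beta\mapsto J(\beta;pv+\theta y^\beta)$.
\end{itemize}
A pair satisfying only (i) is a {\bf $p$-selfish outcome}. In both cases the social cost is $S^\MP=\theta J(\alpha^\rmc;m)+pJ(\alpha^\rmnc;m)$.
\end{definition}

In a $p$-selfish outcome, the first group may follow any rule. For example, it may be a Stackelberg leader that minimizes the social cost. In either model, we speak of an \emph{$\eta$-equilibrium} when each minimization holds up to an additive error $\eta\ge0$, called the regret.

\subsection{Comparison result for arbitrary technologies}

Let $F(m)=F_0+Gm$, where $G$ is a bounded linear operator that is monotone: $\ip{Gy}{y}\ge0$ for all $y$. This is the Lasry--Lions condition. We do not assume that $G$ is symmetric, because a stock transmits harm only from earlier users to later ones. For $G\neq0$, let $\Lambda\in[1,\infty]$ be the least constant such that
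\begin{equation}\label{eq:Lambda}
\ip{Gy}{w}^2\le\Lambda\,\ip{Gy}{y}\ip{Gw}{w}\qquad\text{for all }y,w\in H,
\end{equation}
with $\Lambda=\infty$ if there is none. If $G$ is symmetric, then $\Lambda=1$.

For a given $F$, we say that \emph{$\MI(\lambda)$ dominates $\MP(p)$} if $S^\MI\le S^\MP$ for every technology, every MI-MFNE and every MP-MFE.

\begin{theorem}[Exact criterion]\label{thm:exact}
Let $F(m)=F_0+Gm$ with $G$ bounded, monotone and of rank at least two. Then $\MI(\lambda)$ dominates $\MP(p)$ if and only if $\lambda<p$, $\Lambda<\infty$, and
\begin{equation}\label{eq:crit}
\Lambda\lambda(\theta-\eps\zeta)^2\le4a(1+\zeta)(\eps-\theta\lambda\zeta)\qquad\text{for some }\zeta\in[0,\theta/p].
\end{equation}
When domination fails, it fails for a technology consisting of the mixtures of three controls.
\end{theorem}

\begin{corollary}\label{cor:simple}
Under the assumptions of Theorem~\ref{thm:exact}, $\MI(p)$ never dominates $\MP(p)$. If $\Lambda\le2$, then $\MI(\lambda)$ dominates $\MP(p)$ if and only if
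\[
\Lambda\,\lambda(1-p)^2\le4(1-\lambda)(p-\lambda).
\]
In particular, for symmetric $G$ the condition is
\begin{equation}\label{eq:sym}
a\ \ge\ \theta\cdot\frac{4-\theta+\sqrt{(4-\theta)^2+16}}{8}.
\end{equation}
\end{corollary}

The proofs are in Appendix~\ref{app:exact}. The factor in \eqref{eq:sym} decreases from $(1+\sqrt2)/2$ to $1$ as $\theta$ goes from $0$ to $1$. The rank assumption is needed: in rank one, $\MI(p)$ does dominate $\MP(p)$. Also, the counterexamples do not rely on equilibrium selection, since both social costs are unique when $G$ is strictly monotone. See Remark~\ref{rem:rank} for these two facts.

\subsection{Comparison result for smooth technologies}

We now restrict the technology and let the interaction be nonlinear. Let $\kappa\ge1$, and assume the following.
\begin{itemize}
\item[(S1)] $\bbA$ is a Hilbert space, $\alpha\mapsto y^\alpha$ is continuous and affine, and $\Gamma$ is differentiable with
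\[
\tfrac12|\beta-\alpha|^2\le\Gamma(\beta)-\Gamma(\alpha)-\ip{\nabla\Gamma(\alpha)}{\beta-\alpha}\le\tfrac\kappa2|\beta-\alpha|^2 .
\]
\item[(S2)] $F$ is G\^ateaux differentiable, $\ip{F(m)-F(m')}{m-m'}\ge0$ for all $m,m'$, and the total interaction cost $\cD(m)=\ip{F(m)}{m}$ is convex.
\end{itemize}
Linear dynamics with a strongly convex quadratic cost satisfy (S1) with $\kappa=1$, for the norm defined by the quadratic part of $\Gamma$.

\begin{theorem}[Square-root law]\label{thm:sqrt}
Assume (S1) and (S2). If
\begin{equation}\label{eq:kappa}
\lambda^2\le\frac{p}{p+\kappa(1-p)},
\end{equation}
then $S^\MI\le S^\MP$ for every MI-MFNE and every $p$-selfish outcome. If \eqref{eq:kappa} fails, then some model satisfying (S1) and (S2) has an MI-MFNE and a $p$-selfish outcome with $S^\MP<S^\MI$. For $\kappa=1$, where \eqref{eq:kappa} reads $\lambda\le\sqrt p$, this outcome can be taken to be an MP-MFE.
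\end{theorem}

The proof is in Appendix~\ref{app:sqrt}. Condition \eqref{eq:kappa} holds at $\lambda=p$ when $\kappa\le1+1/p$. Under (S1) and (S2), a reversal at equal levels therefore requires a private cost whose curvature varies by a factor greater than two.

\section{Mixed mean field models with common pool resources}\label{sec:cpr}

Consider a stock that reverts to a level $\mathcal K$, is depleted by the mean effort $m$, and receives common shocks:
\begin{equation}\label{eq:linear}
dK_t=\big(r(\mathcal K-K_t)-qm_t\big)dt+\sigma_KdW^0_t,\qquad F(m)_t=-p_0+p_1m_t-p_2K_t .
\end{equation}
Here $r,q,p_2>0$ and $p_1\ge0$. The coefficient $p_1$ measures the immediate effect of effort on returns, and $p_2$ measures the delayed effect through the stock.

\begin{proposition}\label{prop:linear}
The interaction \eqref{eq:linear} is affine, monotone and of infinite rank. If $p_1=0$, then $\Lambda=\infty$ for every $T>0$. If $p_1>0$, then
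\[
\Lambda\le1+\frac{(p_2q)^2}{4rp_1(rp_1+p_2q)}
\]
for every $T>0$, and $\Lambda$ converges to this bound as $T\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:linear}. Inserting this bound in Theorem~\ref{thm:exact} gives the exact condition for domination on all horizons. The slower the resource regenerates, the more altruism is required. If $p_1=0$, then for every $\lambda,p\in(0,1)$ there is a technology for which the MP model does strictly better. In this statement, as in \citet{DL25}, efforts are not constrained in sign.

Theorem~\ref{thm:sqrt} also applies to \eqref{eq:linear}, including the case $p_1=0$. It still applies if $p_0-p_1m$ is replaced by a nonincreasing Lipschitz $C^1$ price $P(m)$ with $mP(m)$ concave.

\section{Motivating application: Fisheries model}\label{sec:fish}

\subsection{The model and its steady states}

We now take the model of \citet[Section 4]{DL25}, in units where the carrying capacity and the coefficient $q$ equal one. A fisher's effort satisfies $dX_t=\alpha_tdt+\sigma dW_t$, with $X_0$ square-integrable of mean $x_0$, and $\alpha$ progressively measurable and square-integrable. Her footprint is $y^\alpha_t=\EE[X_t]$, and
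\begin{gather*}
\Gamma(\alpha)=\EE\int_0^T\Big(c_1X_t+\frac{c_2}2X_t^2+\frac{c_3}2\alpha_t^2\Big)dt,\\
\dot K_t=rK_t(1-K_t)-K_tm_t,\qquad F(m)_t=-(p_0-p_1K_tm_t)K_t .
\end{gather*}
The constants $r,c_1,c_2,c_3,p_0,p_1,K_0$ are positive. We assume
\begin{equation}\label{eq:F}
x_0>0,\qquad p_0>c_1,\qquad 2rp_1\le p_0 .
\end{equation}
The second condition says that an unfished stock is worth fishing. The third says that selling the maximum sustainable yield $r/4$ lowers the price by at most one eighth. We cannot rely on (S2) here, because the stock equation is bilinear and the growth is logistic.

A constant effort $z<r$ sustains the stock $1-z/r$, and the corresponding value of $F$ is
\[
f(z)=-p_0(1-z/r)+p_1z(1-z/r)^2 .
\]
Under \eqref{eq:F} we have $f'>0$. The steady efforts $x_\lambda$ and $m_p$ of the two models are defined by
\begin{align}
&c_1+c_2x_\lambda+f(x_\lambda)+a\,x_\lambda f'(x_\lambda)=0,\label{eq:stMI}\\
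&c_1+c_2m_p+f(m_p)+a_p\,m_pf'(m_p)=0,\qquad\text{where }\ a_p=\frac{\theta^2c_2}{c_2+p\theta f'(m_p)}.\label{eq:stMP}
\end{align}

\subsection{Turnpike and comparison result}

\begin{theorem}\label{thm:fish}
Assume \eqref{eq:F}, and fix $\lambda,p\in(0,1)$.
\begin{itemize}
\item[i.] Equations \eqref{eq:stMI} and \eqref{eq:stMP} have unique solutions in $(0,r)$. They are strictly increasing in $\lambda$ and in $p$, respectively.
\item[ii.] There are constants $T_0,\eta_0,C$ such that, for all $T\ge T_0$, both models have an $\eta_0$-equilibrium. Moreover, for all $T\ge T_0$ and $\eta\ge0$, the stock $K$ and the mean effort $m$ of every $\eta$-equilibrium satisfy
\[
\int_0^T\big(|K_t-K_*|^2+|m_t-z_*|^2\big)dt\le C(1+\eta),\qquad K_*=1-z_*/r,
\]
where $z_*=x_\lambda$ in the MI model and $z_*=m_p$ in the MP model.
\item[iii.] Fix $\eta\ge0$. For $T$ large enough, the following holds for all $\eta$-equilibria of the two models. If $a>a_p$, the MI model has a strictly larger time-averaged stock and a strictly lower social cost. If $a<a_p$, it has a strictly smaller time-averaged stock.
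\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:fish}. Since $a_p<\theta^2<\theta$, the first case of (iii) includes $\lambda=p$. The theorem thus proves, for long-run averages, three patterns seen in the simulations of \citet{DL25}: the stock increases with $1-\lambda$, it increases with $1-p$, and it is larger in the MI model at equal levels.

The formula for $a_p$ separates two effects. Only a proportion $\theta$ of the fishers show restraint, and they count only the harm done to their own group. This gives the factor $\theta^2$. The remaining factor is the ratio of a cooperator's effort to the mean effort, and it measures the loss due to free riding.

\section{Numerical results}\label{sec:num}

\noindent\textbf{The fishery.} The experiments of \citet{DL25} use $r=0.75$, $c_1=0.5$, $c_2=0.1$, $c_3=1$, $p_0=2$, $p_1=1$ and $x_0=1$, so \eqref{eq:F} holds. Solving \eqref{eq:stMI} and \eqref{eq:stMP} gives the following rounded values.
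\begin{center}
\begin{tabular}{c|ccc}
$\lambda=p$ & long-run MI stock & long-run MP stock & equivalent altruism $a_p$\\\hline
0.3&0.59&0.35&0.083\\
0.5&0.53&0.32&0.037\\
0.7&0.46&0.31&0.015
\end{tabular}
\end{center}
In the long run, a cooperative containing half of the fishers protects the stock less than an altruism level of $4\%$ shared by all.

\medskip
\noindent\textbf{A reversal at equal levels.} Let $\lambda=p=1/2$, $T=1$, and $dX_t=\alpha_tdt+\sigma dW_t$ in $\RR^2$ with $X_0=0$. Let $y^\alpha=\EE[X_1]$ and $F(m)=m$. Controls take values in the triangle with vertices
\[
x=(15,12),\qquad u=(14,12),\qquad v=(17,10).
\]
The running cost is affine in the control, with values $9$, $31.5$ and $0$ at these vertices. Put $m=(u+v)/2$. By Lemma~\ref{lem:foc} below, equilibrium means that each type minimizes $\Gamma+\ip{\pi}{y}$ at its own price $\pi$:
\begin{center}
\begin{tabular}{l|c|ccc}
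type & price $\pi$ & cost at $x$ & cost at $u$ & cost at $v$\\\hline
partially altruistic & $3x/2=(22.5,18)$ & \textbf{562.5}&562.5&562.5\\
cooperative & $m+u/2=(22.5,17)$ &550.5&\textbf{550.5}&552.5\\
selfish & $m=(15.5,11)$ &373.5&380.5&\textbf{373.5}
\end{tabular}
\end{center}
Hence $x$ is an MI-MFNE and $(u,v)$ is an MP-MFE. Their footprints are unique by Remark~\ref{rem:rank}, and $S^\MI=378>377=S^\MP$.

\section{Conclusion}

Whether shared altruism outperforms a cooperative group depends on the technology. With quadratic private costs it does so by a wide margin, both under (S2) and in the long run for the fishery. With arbitrary private costs and an affine interaction, a premium is needed to guarantee this, and the premium is determined by the asymmetry of the interaction. For the fishery, we leave open the existence of exact equilibria on long horizons and the comparison of stocks at each individual date.

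\appendix

\section{Proofs for the comparison results}

\subsection{Arbitrary technologies}\label{app:exact}

We absorb $\ip{F_0}{y^\alpha}$ into $\Gamma$ and assume $F(m)=Gm$.

\begin{lemma}\label{lem:foc}
Let $w\in H$ and $b\ge0$. A control $\alpha$ minimizes $\beta\mapsto J(\beta;w+by^\beta)$ if and only if it minimizes $\beta\mapsto\Gamma(\beta)+\ip{\pi}{y^\beta}$, where $\pi=G(w+by^\alpha)+bG^*y^\alpha$.
\end{lemma}

\begin{proof}
Up to a constant, the first objective equals the second plus $b\ip{G(y^\beta-y^\alpha)}{y^\beta-y^\alpha}\ge0$. This proves sufficiency. For necessity, mix $\alpha$ with weight $1-s$ and $\beta$ with weight $s$. The extra term is then $O(s^2)$, so it suffices to divide by $s$ and let $s\to0$.
\end{proof}

Let $\alpha$ be an MI-MFNE with footprint $x$, and put $\tau=G^*x$. By Lemma~\ref{lem:foc},
\[
\rho(\beta):=\Gamma(\beta)-\Gamma(\alpha)+\ip{Gx+a\tau}{y^\beta-x}\ge0\qquad\text{for all }\beta\in\bbA.
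\]
For a pair $(\alpha^\rmc,\alpha^\rmnc)$ with footprints $u,v$, set $\rho_\rmc=\rho(\alpha^\rmc)$, $\rho_\rmnc=\rho(\alpha^\rmnc)$ and
\begin{equation}\label{eq:gh}
\begin{gathered}
e=u-x,\qquad n=v-x,\qquad d=m-x=\theta e+pn,\\
g=a\tau-Gd,\qquad h=\eps\tau-Gd-\theta G^*e .
\end{gathered}
\end{equation}
The prices of the two groups are $Gm=Gx+a\tau-g$ and $Gm+\theta G^*u=Gx+a\tau-h$. So the pair is an MP-MFE if and only if
\begin{equation}\label{eq:MPchar}
\alpha^\rmnc\text{ minimizes }\rho(\beta)-\ip{g}{y^\beta}\quad\text{and}\quad\alpha^\rmc\text{ minimizes }\rho(\beta)-\ip{h}{y^\beta}.
\end{equation}
Expanding $\ip{Gm}{m}$ around $x$ gives
\begin{equation}\label{eq:Delta}
\Delta:=S^\MP-S^\MI=\theta\rho_\rmc+p\rho_\rmnc+\lambda\ip{\tau}{d}+\ip{Gd}{d}.
\end{equation}

\begin{lemma}[Monotonicity in the altruism level]\label{lem:mono}
If $\alpha'$ is an MI-MFNE for a parameter $\lambda'>\lambda$, then its social cost is at least that of $\alpha$.
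\end{lemma}

\begin{proof}
Let $a'=1-\lambda'$ and $w=y^{\alpha'}-x$. Comparing $\alpha'$ with $\alpha$ at the price $(G+a'G^*)y^{\alpha'}$ gives
\[
0\le\rho(\alpha')\le(a-a')\ip{\tau}{w}-(1+a')\ip{Gw}{w}.
\]
Hence $\ip\tau w\ge0$. The difference of the social costs is $\rho(\alpha')+\lambda\ip\tau w+\ip{Gw}w\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We assume $\eps>0$ until Step 5.

\medskip\noindent\textbf{Step 1: An identity.} For $\zeta\in Z:=[0,\theta/p]$, define
\[
P_\zeta=\frac{\eps-\theta\lambda\zeta}{a\eps}=1-\frac{\lambda\zeta}{\eps}+\frac{\lambda(1+\zeta)}a,\qquad
D_\zeta=\frac{\lambda(\theta-\eps\zeta)}{a\eps},\qquad Q_\zeta=\frac{\lambda(1+\zeta)}{\eps},
\]
\[
L_\zeta(d,E)=P_\zeta\ip{Gd}{d}+D_\zeta\ip{Gd}{E}+Q_\zeta\ip{GE}{E}.
\]
The coefficients are affine in $\zeta$. We have $Q_\zeta>0$, and $D_\zeta>0$ because $\theta-\eps\zeta\ge\theta\lambda/p$. The inequality in \eqref{eq:crit} is equivalent to $\Lambda D_\zeta^2\le4P_\zeta Q_\zeta$. For all $\tau,e,n$, with $d,g,h$ as in \eqref{eq:gh},
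\begin{equation}\label{eq:id}
\lambda\ip\tau d+\ip{Gd}d=L_\zeta(d,\theta e)+\frac\lambda\eps\ip{h}{\theta e-p\zeta n}+\frac{\lambda p(1+\zeta)}a\ip gn .
\end{equation}
To check this, put $E=\theta e$, so that $pn=d-E$ and $\theta e-p\zeta n=(1+\zeta)E-\zeta d$. The terms in $\tau$ on the right sum to $\lambda\ip\tau d$. It remains to expand
\[
\ip{Gd}d+\frac\lambda\eps\ip{Gd+G^*E}{(1+\zeta)E-\zeta d}+\frac{\lambda(1+\zeta)}a\ip{Gd}{d-E},
\]
which equals $L_\zeta(d,E)$ since $\ip{G^*E}{d}=\ip{Gd}{E}$.

\medskip\noindent\textbf{Step 2: Sufficiency.} Suppose that $\Lambda D_\zeta^2\le4P_\zeta Q_\zeta$. Then $P_\zeta>0$, and $L_\zeta\ge0$ by \eqref{eq:Lambda}. At an MP-MFE, \eqref{eq:MPchar} gives
\[
\ip gn\ge\rho_\rmnc,\qquad\ip he\ge\rho_\rmc,\qquad\ip h{e-n}\ge\rho_\rmc-\rho_\rmnc .
\]
Write $\theta e-p\zeta n=(\theta-p\zeta)e+p\zeta(e-n)$, where both weights are nonnegative. Then \eqref{eq:Delta} and \eqref{eq:id} yield
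\[
\Delta\ge\theta(1+\lambda/\eps)\rho_\rmc+pP_\zeta\,\rho_\rmnc+L_\zeta(d,\theta e)\ge0 .
\]

\medskip\noindent\textbf{Step 3: A direction that is bad for every multiplier.} Suppose now that $\Lambda=\infty$ or that \eqref{eq:crit} fails. By compactness of $Z$, there is $\Lambda'\in(0,\Lambda)$ with $\Lambda'D_\zeta^2>4P_\zeta Q_\zeta$ on $Z$. Choose $y,w$ with $\ip{Gy}w^2>\Lambda'\ip{Gy}y\ip{Gw}w$ and $\ip{Gy}w<0$. We claim that $\max_ZL_\zeta(sy,w)<0$ for some $s>0$.

If $\ip{Gy}y=0$, any large $s$ works. Otherwise, rescale so that $\ip{Gy}y=1$ and $\ip{Gy}w=-\sqrt{\Lambda'}$. Then $\ip{Gw}w<1$, so
\[
s^{-1}L_\zeta(sy,w)\le P_\zeta s-D_\zeta\sqrt{\Lambda'}+Q_\zeta/s .
\]
The right side is convex in $s>0$ and affine in $\zeta$, and for each $\zeta$ its infimum over $s$ is negative. Since $Z$ is compact, $\inf_s\max_\zeta=\max_\zeta\inf_s$ for such a function \citep{Sion}. This proves the claim.

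Since $G$ has rank at least two, the pairs $(d,E)$ for which $Gd$ and $GE$ are linearly independent are dense. We can therefore fix such a pair with $L_\zeta(d,E)<0$ for all $\zeta\in Z$.

\medskip\noindent\textbf{Step 4: Construction of the technology.} Put $e=E/\theta$ and $n=(d-E)/p$. The vectors $Ge$ and $Gn$ are independent, so we can prescribe $\ip\tau n=\ip x{Gn}$ and $\ip\tau e=\ip x{Ge}$ freely by choosing $x$. Prescribe them, in this order, so that
\[
\ip gn=0,\qquad\ip he=\max\{0,\ip hn\}.
\]
Let $\bbA$ be the triangle with vertices $x$, $u=x+e$ and $v=x+n$. Let $y^\beta=\beta$ and $\Gamma(\beta)=-\ip{Gx+a\tau}\beta$. Then $\rho\equiv0$, and $x$ is an MI-MFNE by Lemma~\ref{lem:foc}.

Take $\zeta=0$ if $\ip hn\le0$, and $\zeta=\theta/p$ otherwise. The last two terms of \eqref{eq:id} vanish, so $\Delta=L_\zeta(d,E)<0$.

It remains to verify \eqref{eq:MPchar}. Our choice of $\ip he$ makes $u$ a maximizer of $\ip h\cdot$ on the triangle. By \eqref{eq:Delta}, $\Delta<0$ forces $\ip\tau d<0$. Consequently
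\[
\theta\ip ge=\ip gd=a\ip\tau d-\ip{Gd}d<0=\ip gn,
\]
so $v$ maximizes $\ip g\cdot$ on the triangle. Thus $(u,v)$ is an MP-MFE with $S^\MP<S^\MI$.

\medskip\noindent\textbf{Step 5: The case $\lambda\ge p$.} As the MI parameter increases to $p$, the right side of \eqref{eq:crit} is at most $4\eps/p\to0$, while the left side stays bounded away from zero. Steps 3 and 4 therefore give a counterexample for some parameter $\lambda_0<p$. On that triangle, the map sending $y$ to the projection of $y-(G+aG^*)y$ has a fixed point, by Brouwer's theorem. By Lemma~\ref{lem:foc}, this point is an MI-MFNE for $\lambda$. By Lemma~\ref{lem:mono}, its social cost also exceeds $S^\MP$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
For $\eps\le0$, domination and the displayed conditions all fail. Let $\eps>0$ and $\Lambda\le2$, and let $\Upsilon(\zeta)$ be the right side of \eqref{eq:crit} minus the left side. This function is concave. If $\Upsilon(0)<0$, that is, $4a\eps<\Lambda\lambda\theta^2$, then
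\[
\Upsilon'(0)=4a\eps-4a\theta\lambda+2\Lambda\lambda\theta\eps<\lambda\theta(\Lambda\theta+2\Lambda\eps-4a)\le-2\lambda\theta^2 .
\]
So \eqref{eq:crit} holds if and only if $\Upsilon(0)\ge0$. For $\Lambda=1$ this reads $4a^2-\theta(4-\theta)a-\theta^2\ge0$, which is \eqref{eq:sym}.
\end{proof}

\begin{remark}\label{rem:rank}
(a) A monotone operator of rank one has the form $Gy=\ip\xi y\xi$. Replacing each footprint $y$ by $\ip\xi y$, we may take $H=\RR$ and $G=1$. If $\lambda=p$, then $0\le he=-e(2\theta e+pn)$, so $d=sn$ for some $s>0$. Next, $gn\ge0$ gives $\tau n\ge0$. Hence $\tau d\ge0$, and $\Delta\ge0$ by \eqref{eq:Delta}.

(b) For two MI equilibria, adding the optimality inequalities of Lemma~\ref{lem:foc} gives $\ip{G(x-x')}{x-x'}\le0$. For two MP equilibria, it gives $\ip{G(m-m')}{m-m'}+\theta^2\ip{G(u-u')}{u-u'}\le0$. If $G$ is strictly monotone, the footprints are therefore unique, and so are the prices and the social costs.
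\end{remark}

\subsection{Smooth technologies}\label{app:sqrt}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
\textbf{Step 1: The comparison.} Let $\alpha$ be an MI-MFNE with footprint $x$. Let $Y$ be the linear part of $\beta\mapsto y^\beta$, and put $\tau=F'(x)^*x$, so that $\nabla\cD(x)=F(x)+\tau$. The first-order conditions of the MI agent and of the selfish agent are
\[
\nabla\Gamma(\alpha)=-Y^*(F(x)+a\tau),\qquad\nabla\Gamma(\alpha^\rmnc)=-Y^*F(m).
\]
Let $d=m-x$ and $g=\nabla\Gamma(\alpha^\rmnc)-\nabla\Gamma(\alpha)$. Let $\rho(\beta)$ be the middle term in (S1), and let $B=\cD(m)-\cD(x)-\ip{\nabla\cD(x)}d\ge0$. Then
\begin{align*}
S^\MP-S^\MI&=\theta\rho(\alpha^\rmc)+p\rho(\alpha^\rmnc)+\lambda\ip\tau d+B,\\
a\ip\tau d&=\theta\ip g{\alpha^\rmc-\alpha}+p\ip g{\alpha^\rmnc-\alpha}+\ip{F(m)-F(x)}d .
\end{align*}
Eliminating $\ip\tau d$, we obtain
\begin{equation}\label{eq:sq}
\begin{aligned}
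S^\MP-S^\MI={}&\theta\Big[\rho(\alpha^\rmc)+\frac\lambda a\ip g{\alpha^\rmc-\alpha}\Big]+p\Big[\rho(\alpha^\rmnc)+\frac\lambda a\ip g{\alpha^\rmnc-\alpha}\Big]\\
&+B+\frac\lambda a\ip{F(m)-F(x)}d .
\end{aligned}
\end{equation}
The last two terms are nonnegative by (S2). By strong convexity, the first bracket is at least $-\lambda^2|g|^2/(2a^2)$. The standard cocoercivity inequalities for a convex $\kappa$-smooth function give $\rho(\alpha^\rmnc)\ge|g|^2/(2\kappa)$ and $\ip g{\alpha^\rmnc-\alpha}\ge|g|^2/\kappa$. Since $a^2+2a\lambda=1-\lambda^2$,
\[
S^\MP-S^\MI\ge\frac{p(1-\lambda^2)-\kappa\theta\lambda^2}{2\kappa a^2}\,|g|^2 .
\]
The numerator is nonnegative exactly when \eqref{eq:kappa} holds.

\medskip\noindent\textbf{Step 2: Sharpness.} Take $\bbA=H=\RR$, $y^\beta=\beta$ and $F(m)=\nu m$ with $\nu>0$. Put $e=-\lambda\kappa/a$, $d=\theta e+p$ and $x=(\kappa+\nu d)/(a\nu)$. Let
\[
\Gamma(\beta)=\tfrac12\big((\beta-x)^-\big)^2+\tfrac\kappa2\big((\beta-x)^+\big)^2-(1+a)\nu x\beta .
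\]
By Lemma~\ref{lem:foc}, $x$ is an MI-MFNE and $(x+e,x+1)$ is a $p$-selfish outcome, with $g=\kappa$. Formula \eqref{eq:sq} gives
\[
S^\MP-S^\MI=\frac{\kappa}{2a^2}\big(p(1-\lambda^2)-\kappa\theta\lambda^2\big)+\frac{\nu d^2}a .
\]
If \eqref{eq:kappa} fails, this is negative for small $\nu$.

\medskip\noindent\textbf{Step 3: Sharpness among equilibria for $\kappa=1$.} Let $\lambda^2>p$, $\bbA=H=\RR^2$ and $y^\beta=\beta$. Put
\[
n=(1,0),\qquad e=(-\lambda/a,\delta),\qquad d=\theta e+pn,\qquad w=(\eps n-ae)/\theta .
\]
At $\delta=0$ we have $w=(p/\theta)n$, $d=(\eps/a)n$ and $d-ae=(p-\lambda^2)n/a$. So for small $\delta\ne0$, $(d,e)$ is a basis, $\ip wd\ne0$ and $\ip w{d-ae}<0$. Define $G$ by
\[
\ip{Gd}d=0,\qquad\ip{Gd}e=-\ip{Ge}d=\frac{\ip wd}a,\qquad\ip{Ge}e=-\frac{\ip w{d-ae}}{a^2}.
\]
Then $G$ is monotone and invertible, and $Gd+aG^*e=w$. Let $F(m)=Gm$. Choose $x$ with $\tau=G^*x=(n+Gd)/a$, and let $\Gamma(\beta)=\frac12|\beta-x|^2-\ip{Gx+a\tau}\beta$. Then $x$ is an MI-MFNE, and \eqref{eq:gh} gives $g=n$ and $h=e$. By \eqref{eq:MPchar}, $(x+e,x+n)$ is an MP-MFE. Finally, \eqref{eq:sq} gives $S^\MP-S^\MI=\theta\delta^2/2+(p-\lambda^2)/(2a^2)$, which is negative for small $\delta$.
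\end{proof}

\section{Proof for the linear resource}\label{app:linear}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
We have $G=p_1I+p_2qV$, where $(Vy)_t=\int_0^te^{-r(t-s)}y_sds$. Since $y=\frac d{dt}Vy+rVy$, we get $\ip{Vy}y\ge r|Vy|^2$. Thus $G$ is monotone and injective, and $2rV-I$ is a contraction.

Suppose that $p_1=0$. Take $y_t=\cos\omega t$ and $w_t=\sin\omega t$ with $\omega\to\infty$. Then $\ip{Vy}y$ and $\ip{Vw}w$ are $O(\omega^{-2})$, while $\ip{Vy}w\sim T/(2\omega)$. Hence $\Lambda=\infty$.

Suppose that $p_1>0$. Put $\varrho=p_2q/(2r)$ and $\nu^2=\varrho^2/(p_1(p_1+2\varrho))$, so that the claimed bound is $1+\nu^2$. Write $\ip{Gy}w=B(y,w)+A(y,w)$, with $B$ symmetric and $A$ antisymmetric. Since $G=(p_1+\varrho)I+\varrho(2rV-I)$, the numerical range of its complexification lies in the disc of center $p_1+\varrho$ and radius $\varrho$. This disc lies in the sector $|\mathrm{Im}|\le\nu\,\mathrm{Re}$. Evaluating at $y+iw$ gives $2|A(y,w)|\le\nu(B(y,y)+B(w,w))$.

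Rescale $y$ and $w$, and replace $w$ by its $B$-orthogonal component with respect to $y$. This gives
\[
A(y,w)^2\le\nu^2\big(B(y,y)B(w,w)-B(y,w)^2\big).
\]
Since $(B+A)^2\le(1+\nu^2)(B^2+A^2/\nu^2)$, we conclude that $\Lambda\le1+\nu^2$.

For the limit, note that $\hat G(\omega)=p_1+p_2q/(r+i\omega)$ traces the boundary of the disc, apart from the point $p_1$. Choose $\omega$ where this boundary touches the sides of the sector. Take $y_t=\cos\omega t$ and $w_t=\cos(\omega t+\arg\hat G(\omega))$. As $T\to\infty$, the ratio $\ip{Gy}w^2/(\ip{Gy}y\ip{Gw}w)$ tends to $|\hat G|^2/(\mathrm{Re}\,\hat G)^2=1+\nu^2$.
\end{proof}

\section{Proofs for the fisheries model}\label{app:fish}

\subsection{Preliminaries}

Below, $c$ and $C$ denote positive constants that do not depend on $T$, on $\eta$ or on the equilibrium. Integrals without limits are over $[0,T]$, with $T\ge1$.

Splitting $X$ and $\alpha$ into means and fluctuations splits $\Gamma$ into two terms. The first is
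\[
\Gamma_0(y)=c_1\int y+\tfrac12\|y\|^2,\qquad\text{where }\|y\|^2=\int(c_2y^2+c_3\dot y^2),
\]
evaluated at the footprint $y$. The second depends only on $\alpha-\EE\alpha$, and it attains a minimum $V_T$ that is the same for all types of agents. It is therefore enough to study the deterministic games with private cost $\Gamma_0$ on $\{y\in H^1(0,T):y_0=x_0\}$. At an $\eta$-equilibrium, this changes the social cost by an amount in $[V_T,V_T+\eta]$. We write $(\cdot,\cdot)$ for the inner product of $\|\cdot\|$, and note that $\sup|y|\le C\|y\|$.

Let $K=K[m]$ be the stock under the effort $m$. It is positive and satisfies
\[
\frac1{K_t}=\frac1{K_0}e^{\int_0^t(m-r)}+r\int_0^te^{\int_s^t(m-r)}ds .
\]
H\"older's inequality and the stock equation give, respectively,
\begin{equation}\label{eq:logc}
K[\lambda m+am']\ge K[m]^\lambda K[m']^a,\qquad K[m]\le\max\{K_0,\,1+\sup|m|/r\}.
\end{equation}
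With $z=r(1-K)$ and $k=\log K$, we have
\begin{equation}\label{eq:sub}
m=z-\dot k,\qquad F(m)=f(z)-p_1K^2\dot k .
\end{equation}
Let $\gamma=p_0/r-p_1/3$. By \eqref{eq:F}, $\gamma\ge5p_0/(6r)$, and for all real $z=r(1-K)$,
\begin{equation}\label{eq:fder}
f'(z)=\gamma+3p_1(K-\tfrac13)^2,\qquad(zf(z))''=\frac{2p_0}r-p_1+12p_1(K-\tfrac12)^2\ge3p_1 .
\end{equation}
Finally, if $N$ is a polynomial with $N(0)<0$ and positive leading coefficient, then
\begin{equation}\label{eq:null}
\int N(K)\dot k=\int_{K_0}^{K_T}\frac{N(\xi)}\xi\,d\xi\ge-C,
\end{equation}
because the middle expression tends to $+\infty$ both as $K_T\to0$ and as $K_T\to\infty$.

Fix a level $z_*\in(0,r)$, and write $K_*=1-z_*/r$, $f_*=f(z_*)$ and $f'_*=f'(z_*)$.

\begin{lemma}[Transition path]\label{lem:trans}
There are $t_1\ge1$ and a positive Lipschitz path $\tilde m$ on $[0,\infty)$ with $\tilde m_0=x_0$, such that $\tilde m_t=z_*$ and $K[\tilde m]_t=K_*$ for all $t\ge t_1$.
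\end{lemma}

\begin{proof}
Take $0<z_1<z_*<z_2<r$ and a level $\xi\in[z_1,z_2]$. Move the effort linearly from $x_0$ to $\xi$, hold it there, and then move it linearly to $z_*$. If the two moves are short and the holding time is long, the final stock is close to $1-\xi/r$, uniformly in $\xi$. By the intermediate value theorem, it equals $K_*$ for some $\xi$.
\end{proof}

From now on, $T\ge t_1$. For $b\ge0$, define
\[
R_b(m)=\int\big[(F(m)-f_*)(m-z_*+b)-bf'_*(m-z_*)\big],\qquad\cQ(m)=\int(K-K_*)^2(1+K^2).
\]

\begin{lemma}[Coercivity around a steady state]\label{lem:R}
If $b\in[0,z_*]$ and $f_*+bf'_*<0$, then $R_b(m)\ge c\cQ(m)-C$ for all $m$. If $\chi$ is a fixed Lipschitz function vanishing on $[t_1,\infty)$, then for every $\delta>0$,
\begin{equation}\label{eq:local}
\Big|\int\chi\,(F(m)-f_*)\Big|\le\delta\cQ(m)+C_\delta .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:sub}, the integrand of $R_b$ equals $U(K)+p_1K^2\dot k^2+N(K)\dot k$, where
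\begin{align*}
U(K)&=(f(z)-f_*)(z-z_*+b)-bf'_*(z-z_*),\\
N(K)&=f_*+bf'_*-f(z)-p_1K^2(z-z_*+b).
\end{align*}
We have $N(0)=f_*+bf'_*<0$, and the leading term of $N$ is $2p_1rK^3$. So \eqref{eq:null} applies.

The expression $U$ is affine in $b$. For $b=0$ it is $(f(z)-f_*)(z-z_*)$. For $b=z_*$ it is the first-order Taylor remainder of $zf(z)$ at $z_*$. By \eqref{eq:fder}, $U(K)\ge c(K-K_*)^2$. Since $U$ is a quartic with leading coefficient $p_1r^2$, it follows that $U(K)\ge c(K-K_*)^2(1+K^2)$.

For \eqref{eq:local}, integration by parts gives $\int\chi F(m)=\int[\chi f(z)+\frac{p_1}2\dot\chi K^2]+\frac{p_1}2\chi_0K_0^2$. In absolute value this is at most $C(1+\int_0^{t_1}K^3)$, and Young's inequality concludes the proof.
\end{proof}

\subsection{Turnpike in the MP model}\label{app:mp}

The left side of \eqref{eq:stMP} equals $c_1-p_0<0$ at $0$ and is positive at $r$. Let $z_*$ be any root in $(0,r)$, and set
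\[
u_*=\frac{c_2z_*}{c_2+p\theta f'_*},\qquad v_*=u_*\Big(1+\frac{\theta f'_*}{c_2}\Big),\qquad b=\theta u_*\in(0,z_*).
\]
Then $\theta u_*+pv_*=z_*$ and
\begin{equation}\label{eq:uv}
c_1+c_2v_*+f_*=0,\qquad c_1+c_2u_*+f_*+bf'_*=0 .
\end{equation}
In particular, Lemma~\ref{lem:R} applies to both $R_0$ and $R_b$.

\medskip\noindent\textbf{Step 1: The two objectives.} By \eqref{eq:uv}, a selfish fisher's cost is, up to a term independent of her path $y$,
\begin{equation}\label{eq:objNC}
\tfrac12\|y-v_*\|^2+\int(F(m)-f_*)(y-v_*).
\end{equation}
Given $v$, put $\hat v=v-v_*$. Describe a cooperative path $y$ by the total effort $\mu=pv+\theta y$, so that $\theta(y-u_*)=\mu-z_*-p\hat v$. By the second equation in \eqref{eq:uv}, $\theta$ times the cooperative cost is, up to a term independent of $\mu$,
\begin{equation}\label{eq:objC}
\Phi(\mu)=\frac{\|\mu-z_*\|^2}{2\theta}-\frac p\theta(\hat v,\mu-z_*)+R_b(\mu)-p\int(F(\mu)-f_*)\hat v .
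\end{equation}

\medskip\noindent\textbf{Step 2: Existence.} Let $\chi_t=(x_0-v_*)(1-t)^+$. Take $v=v_*+\chi$, and choose $u$ so that $m=\tilde m$. The function $F(\tilde m)-f_*$ is bounded and vanishes after $t_1$. Hence \eqref{eq:objNC} is at least $-C$ everywhere and at most $C$ at $v$. By Lemma~\ref{lem:R}, $\Phi\ge-C$ everywhere, and clearly $\Phi(\tilde m)\le C$. So $(u,v)$ is an $\eta_0$-equilibrium, with $\eta_0$ independent of $T$.

\medskip\noindent\textbf{Step 3: The estimate.} Let $(u,v)$ be any $\eta$-equilibrium, and put $d=m-z_*$. Write $\cE$ for any quantity such that, for every $\delta>0$,
\[
|\cE|\le\delta\big(\|d\|^2+\|\hat v\|^2+\cQ(m)\big)+C_\delta(1+\eta).
\]
Since $v$ minimizes the quadratic \eqref{eq:objNC} up to $\eta$, every $w\in H^1$ with $w_0=0$ satisfies
\[
\Big|(\hat v,w)+\int(F(m)-f_*)w\Big|\le\sqrt{2\eta}\,\|w\| .
\]
Take $w=d-(\tilde m-z_*)$, and then $w=\hat v-\chi$. Using \eqref{eq:local}, we get
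\[
-(\hat v,d)=R_0(m)+\cE,\qquad-\int(F(m)-f_*)\hat v=\|\hat v\|^2+\cE .
\]
Moreover, $\Phi(m)\le\Phi(\tilde m)+\theta\eta$ and $|\Phi(\tilde m)|\le C(1+\|\hat v\|)$. Substituting in \eqref{eq:objC} gives
\[
\frac{\|d\|^2}{2\theta}+\frac p\theta R_0(m)+R_b(m)+p\|\hat v\|^2\le\cE .
\]
Lemma~\ref{lem:R} and a small choice of $\delta$ now yield
\begin{equation}\label{eq:tMP}
\|d\|^2+\|\hat v\|^2+\cQ(m)\le C(1+\eta).
\end{equation}

\subsection{Turnpike in the MI model}

The left side of \eqref{eq:stMI} is $c_1+c_2z+\lambda f(z)+a(zf(z))'$. It is strictly increasing by \eqref{eq:fder}, negative at $0$ and positive at $r$. Let $z_*=x_\lambda$ be its unique root, and let $\tilde m$ and $t_1$ be given by Lemma~\ref{lem:trans} for this level. Put
\[
s(z)=c_1z+\tfrac{c_2}2z^2+zf(z),\qquad\text{so that }\ s'(z_*)=\lambda z_*f'_* .
\]

\medskip\noindent\textbf{Step 1: Existence.} Formula \eqref{eq:objC} also describes the MI objective against a population path $x$, with $(\theta,p,b,\hat v)$ replaced by $(a,\lambda,az_*,x-z_*)$. As in Step 2 above, $x=\tilde m$ is an $\eta_0$-equilibrium.

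\medskip\noindent\textbf{Step 2: Lower bound on the equilibrium cost.} Let $x$ be any $\eta$-equilibrium, with $K=K[x]$ and $d=x-z_*$. By \eqref{eq:sub}, the integrand of its cost is
\[
s(z)+\big(\tfrac{c_2}2+p_1K^2\big)\dot k^2+\tfrac{c_3}2\dot x^2+N(K)\dot k,\qquad N(K)=-c_1-c_2z-f(z)-p_1K^2z .
\]
Here $N(0)=-c_1-c_2r$, and the leading term of $N$ is $2p_1rK^3$. By \eqref{eq:null},
\begin{equation}\label{eq:low}
\Gamma_0(x)+\int xF(x)\ge\int\big[s(z)+\tfrac{c_2}2\dot k^2+\tfrac{c_3}2\dot x^2\big]-C .
\end{equation}

\medskip\noindent\textbf{Step 3: A deviation.} Since $s(r)>0$, we can fix $\delta_0\in(0,\min\{K_0,K_*\})$ such that $s(z)\ge s(r)/2$ whenever $0<K\le\delta_0$. Let $t_0=\max\{t\le T:K_t\ge\delta_0\}$. Let $I=[t_1,t_0]$, which is empty if $t_0<t_1$. Consider the deviation
\[
y_t=\tilde m_t\min\{1,(1+t_0-t)^+\},
\]
and let $\hat K=K[\lambda x+ay]$ be the stock that the deviating fisher perceives. The path $y$ is bounded, and it satisfies $y\ge0$ and $\dot y\le Cy$. By \eqref{eq:sub} and integration by parts,
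\[
\int yF(\lambda x+ay)\le\int\Big[y\big(\varphi(\hat K)-r\gamma\hat K\big)+\tfrac{p_1}2\dot y\hat K^2\Big]+C,
\]
where
\[
\varphi(\xi)=f(r(1-\xi))+r\gamma\xi=-p_1r\big[(\xi-\tfrac13)^3+\tfrac1{27}\big]
\]
is decreasing. We bound the integrand on three intervals.
\begin{itemize}
\item After $t_0$, it is at most $C$, because $\dot y\le Cy$ and the cubic term dominates. It vanishes after $t_0+1$.
\item Before $\min\{t_0,t_1\}$, it is at most $C-r\gamma z_*\hat K$, because $y\ge c$ there.
\item On $I$, it is at most $z_*(\varphi(M)-r\gamma\hat K)$, where $M=K^\lambda K_*^a$. This follows from \eqref{eq:logc}.
\end{itemize}
Next, integrate the first identity of \eqref{eq:sub} over $[0,t_0]$ for the efforts $x$, $\tilde m$ and $\lambda x+a\tilde m$. This gives
\[
r\int_0^{t_0}\hat K=r\int_0^{t_0}\big(\lambda K+aK[\tilde m]\big)+\lambda\log K_{t_0}+a\log K[\tilde m]_{t_0}-\log\hat K_{t_0}.
\]
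Put $A=\lambda K+aK_*$. Since $K_{t_0}\ge\delta_0$, and by \eqref{eq:logc}, the right side is at least $r\int_IA-C-\log(1+\|d\|)$. The cost of the deviation is therefore at most
\begin{equation}\label{eq:up}
\int_I\Big[c_1z_*+\tfrac{c_2}2z_*^2+z_*\big(\varphi(M)-r\gamma A\big)\Big]+C+C\log(1+\|d\|).
\end{equation}

\medskip\noindent\textbf{Step 4: A pointwise inequality.} Let $\Xi(K)$ be $s(z)$ minus the integrand in \eqref{eq:up}. Using $s'(z_*)=\lambda z_*f'_*$ and $\varphi'(K_*)=r\gamma-rf'_*$, we find
\[
\Xi(K)=\big[s(z)-s(z_*)-s'(z_*)(z-z_*)\big]-z_*\big[\varphi(M)-\varphi(K_*)-\varphi'(K_*)(A-K_*)\big].
\]
By \eqref{eq:fder}, the first bracket is at least $\frac32p_1r^2(K-K_*)^2$. The second bracket equals
\[
p_1r\big[(M-K_*)^2(1-M-2K_*)+3(K_*-\tfrac13)^2(A-M)\big].
\]
Clearly $|M-K_*|\le|K-K_*|$. With $\xi=K/K_*$, the inequality $\xi^a\le\lambda+a\xi$ gives
\[
\frac{A-M}{K_*}\le\lambda\xi+a-\frac\xi{\lambda+a\xi}=\frac{\lambda a(\xi-1)^2}{\lambda+a\xi}\le a(\xi-1)^2 .
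\]
We claim that $3(K_*-\frac13)^2az_*/K_*\le2r/5$. By \eqref{eq:stMI}, $az_*\gamma\le az_*f'_*\le-f_*\le p_0K_*$, so $az_*/K_*\le6r/5$. This proves the claim when $K_*\le2/3$. When $K_*>2/3$, the left side is at most $3r(K_*-\frac13)(1-K_*)\le r/3$. Since $z_*\le r$, we conclude that
\[
\Xi(K)\ge\big(\tfrac32-1-\tfrac25\big)p_1r^2(K-K_*)^2=\tfrac1{10}p_1r^2(K-K_*)^2 .
\]

\medskip\noindent\textbf{Step 5: The estimate.} On $(t_0,T]$ we have $s(z)\ge s(r)/2\ge c(K-K_*)^2$. On $[0,t_1]$ we use $s(z)\ge(K-K_*)^2-C$. The equilibrium cost exceeds the cost of the deviation by at most $\eta$. So \eqref{eq:low}, \eqref{eq:up} and Step 4 give
\[
\int\big[(K-K_*)^2+\dot k^2+\dot x^2\big]\le C\big(1+\eta+\log(1+\|d\|)\big).
\]
Since $d=-r(K-K_*)-\dot k$ and $\dot d=\dot x$, the left side is at least $c\|d\|^2$. Absorbing the logarithm, we obtain
\begin{equation}\label{eq:tMI}
\|d\|^2+\int(K-K_*)^2\le C(1+\eta).
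\end{equation}

\subsection{Comparison of the two models}

\begin{proof}[Proof of Theorem~\ref{thm:fish}]
In Appendix~\ref{app:mp}, the root of \eqref{eq:stMP} was arbitrary. The $\eta_0$-equilibria built from one root must satisfy \eqref{eq:tMP} for any other root and all large $T$. Hence the root is unique. Part (ii) now follows from the two existence steps, \eqref{eq:tMP} and \eqref{eq:tMI}.

At a fixed effort in $(0,r)$, the left side of \eqref{eq:stMI} is strictly increasing in $a$. The left side of \eqref{eq:stMP} is strictly increasing in $\theta$, because $1/a_p=\theta^{-2}+(\theta^{-1}-1)f'/c_2$. Each left side changes sign exactly once on $(0,r)$, from negative to positive. This proves (i).

Equation \eqref{eq:stMP} says that $m_p=x_{1-a_p}$. Thus $x_\lambda<m_p$ if $a>a_p$, and $x_\lambda>m_p$ if $a<a_p$. For fixed $\eta$, part (ii) and the Cauchy--Schwarz inequality give $T^{-1}\int K=K_*+O(T^{-1/2})$. This proves the comparison of stocks.

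By \eqref{eq:tMP} and \eqref{eq:tMI}, each effort path stays within a bounded $\|\cdot\|$-distance of its steady value. Efforts and stocks are then uniformly bounded, and $F(m)-f_*$ is bounded in $L^2$. Hence
\begin{align*}
S^\MI&=V_T+Ts(x_\lambda)+O(\sqrt T),\\
S^\MP&=V_T+T\Big[s(m_p)+\frac{c_2\theta p}2(u_*-v_*)^2\Big]+O(\sqrt T).
\end{align*}
The function $s$ is convex and $s'(x_\lambda)>0$. So $s(x_\lambda)<s(m_p)$ when $a>a_p$, which completes the proof of (iii).
\end{proof}

\end{document}
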